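# THE SPARSEST REPRESENTATION OF A RATIONAL FUNCTION IS HARD TO APPROXIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the least number of terms needed to write a univariate rational function as a quotient of two polynomials, not necessarily coprime, is NP-hard to approximate within any constant factor. This holds for densely written input, over every fixed finite field and, under randomized reductions, over $\mathbb Q$. Hence, unless NP ⊆ BPP, a quotient with $t$ terms cannot be interpolated by a quotient with $O(t)$ terms in randomized polynomial time. The same hardness holds for the sparsest multiple of a polynomial, with a bound on the degree of the multiple when the field is finite.

**1. Introduction.** We study the interpolation of a sparse rational function in the bit complexity model. An algorithm has a black box that evaluates a function $f$ to any requested accuracy. It is promised that $f=A/B$, where $A$ and $B$ are integer polynomials with few terms, and it has to find such a quotient. The polynomials need not be coprime, since cancelling a common factor may destroy sparsity, as it does in $(x^d-1)/(x-1)$.

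Three parameters describe an instance: $t$ bounds the total number of terms of $A$ and $B$, $d$ bounds their degrees, and $L$ bounds their coefficients. For polynomials, that is for $B=1$, Mansour [Man95] gave a randomized algorithm with running time $poly(t,\log d,\log L)$. He compared it with the algorithm of Grigoriev, Karpinski and Singer [GKS90] for rational functions, whose cost grows like $t^t$. We ask whether a superpolynomial dependence on $t$ is necessary.

Our main result says that it is, unless NP ⊆ BPP. The result holds for a single variable, even if the algorithm may run in time $poly(t,d,\log L)$ and may output $ct$ terms, for any constant $c$. The difficulty does not come from the black box. Given $f$ explicitly and in lowest terms, it is NP-hard to approximate the size of its sparsest representation within any constant factor. The reduction is randomized over $\mathbb Q$ and deterministic over each fixed finite field. Over a finite field this size is the free distance of a convolutional code of rate $1/2$.

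The result has an application to *sparse multiples*. Giesbrecht, Roche and Tilak [GRT12] conjectured that deciding whether a polynomial has a non-zero multiple with at most $t$ terms and bounded degree is NP-complete, over $\mathbb Q$ and over finite fields. We prove this, with the degree bound in unary, and we prove hardness of approximation as above. Over a finite field this is the minimum distance problem for shortened cyclic codes. Over $\mathbb Q$ we also prove hardness of approximation, under randomized reductions, with no bound on the degree or on the coefficients of the multiple.

Earlier work on sparse rational functions was mostly algorithmic. Chistov and Karpinski [CK95] showed that polynomially many evaluations suffice. Kaltofen and Yang [KY07] and Cuyt and Lee [CL11] recover the numerator and denominator in lowest terms. Kaltofen and Nehring [KN11] allow a common factor, at a cost exponential in $t$. (See [Roc18] for a survey.) The hardness results for greatest common divisors and divisibility of sparse polynomials [Pla84, CQH+26] need exponentially large degrees, while our degrees are polynomial. Finding short polynomials in multivariate ideals is undecidable [BHK26], but those ideals are not principal. We know of no earlier NP-hardness result for the problems considered here.

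We reduce from the minimum distance of a linear code [Var97, DMS03]. The obstacle is that multiplication by a polynomial treats all positions alike, whereas the checks of a code differ from position to position. We therefore store a codeword in the *values* of the unknown common factor, and read these values by multiplying with geometric sums. Functional equations prevent the factor from vanishing at all the points that we read. Three further tests give the factor the right shape, with a constant gap.

*Remark:* Our results do not apply when the sparse quotient is promised to be in lowest terms. They also do not exclude an algorithm that outputs $t^2$ terms. Under a stronger assumption we exclude $t\cdot2^{(\log t)^{1-\eta}}$ terms.

Section 2 collects the facts that we use. Section 3 encodes a code by tests on a polynomial in seven variables, and Section 4 replaces the tests by multiplications. Section 5 amplifies the gap and derives the results on rational functions. Section 6 treats sparse multiples.

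**2. Preliminaries.** *Terms:* Throughout, $F$ is $\mathbb Q$ or a fixed finite field. The number of non-zero terms of a Laurent polynomial $A$ is $wt(A)$. For non-zero $f\in F(x)$ let
$$sp(f)=\min\{wt(A)+wt(B)\ :\ A,B\in F[x],\ f=A/B\}.$$
Allowing negative exponents does not change the minimum. A multivariate polynomial has *degree at most $D$* if each exponent of each variable lies in $[0,D]$. Univariate inputs are written densely.

*Newton polytopes:* The Newton polytope of a Laurent polynomial is the convex hull of its exponent vectors. The polytope of a product is the Minkowski sum of the polytopes of the factors. Each vertex of the sum is, in a unique way, a sum of points of the summands, and each vertex of a summand occurs in some vertex of the sum. In particular, a non-zero multiple of $A$ has at least as many terms as the polytope of $A$ has vertices.

*Random evaluation:* A non-zero polynomial of total degree $D$ vanishes with probability at most $D/|\Theta|$ when its variables are chosen independently and uniformly from a finite set $\Theta$ [Zip79, Sch80].

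*Codes:* A code $C\subseteq F^m$ is given by a parity check matrix, and $dist(C)$ is the least Hamming weight of a non-zero word. Extending the field does not change the distance, as one sees by expanding a word in a basis of the extension.

THEOREM 2.1. (Minimum distance) *Given $C\subseteq F^m$ and $1\le k\le m$, it is NP-hard to distinguish $dist(C)\le k$ from $dist(C)\ge 2k$. The reduction is deterministic for finite $F$* [CW12, AK14] *and randomized for $F=\mathbb Q$* [BGLR25]. *For $F=\mathbb Q$, deciding whether $dist(C)\le k$ is NP-hard under deterministic reductions* [GRT12, Theorem 2.5].

*The Black Box Model:* As in [Man95], a query names a root of unity $\omega$ and an accuracy. The box returns $f(\omega)$ to this absolute accuracy, or reports a pole. The algorithm is charged for the bits of the answer.

Given $f=P/Q$ with coprime $P,Q\in\mathbb Z[x]$, we can simulate the box with polynomial overhead. A root of unity that is a pole has order at most $2(\deg Q)^2$, so poles are detected by division. The resultant identity gives $|P(\omega)|+|Q(\omega)|\ge 2^{-poly}$, and hence $|Q(\omega)|\ge 2^{-poly}/(1+|f(\omega)|)$. This bounds the working precision in terms of the input and the length of the answer.

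**3. Encoding a code by a polynomial.** Fix a code $C\subseteq F^m$ and integers $1\le k<k'\le 2m$. Let $s$ be the size of this input, and let $\lambda=1-k/k'$. We call the input *positive* if $dist(C)\le k$ and *negative* if $dist(C)\ge k'$.

In this section we assign a value to each non-zero Laurent polynomial in seven variables. For a positive input some polynomial has value at most $12-\lambda$. For a negative input every polynomial has value at least $12$.

**3.1. Storing a word.** We first put the code in a normal form. An *array* is a family $(y_e)$, indexed by $e\in\{1,\dots,n\}\times\{1,2,3\}$, such that $y_{i,1}+y_{i,2}+y_{i,3}=0$ for every $i$. A *wire* is an equation $y_e=\mu y_{e'}$ with $\mu\in F$.

CLAIM 3.1. *In polynomial time one can find $n$, a set of wires, and $m$ output indices with the following property. Over every extension $K$ of $F$, reading the outputs is a bijection from the arrays that satisfy the wires to the $K$-span of $C$.*

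*Proof.* A wire with $\mu=0$ sets an entry to zero. For each coordinate $j$ use a row $(c_j,-c_j,0)$, whose first entry is an output. For each parity check $\sum_j M_jc_j=0$ and each $j$ use a row $(S_{j-1},M_jc_j,-S_j)$. Wires tie the middle entry to $c_j$, identify the two occurrences of each partial sum $S_j$, and set $S_0=S_m=0$. The outputs determine all the entries, and the wires can be satisfied exactly when all the checks hold. □

Let $u,v$ be indeterminates, and put
$$K=F(u,v),\qquad \sigma(x)=v+\frac1{x-v},\qquad \xi_i=v+v^{i+1}\quad(i\ge1).$$
The map $\sigma$ is an involution. Let $\mathcal S$ be the space of Laurent polynomials $\Gamma(x,z)$ over $K$ that satisfy
$$\Gamma(x,z)=(x-v)^{2n-2}\,\Gamma(\sigma(x),z)=(z-v)^2\,\Gamma(x,\sigma(z)).\tag{1}$$

LEMMA 3.2. *There are non-zero $\tau_1,\tau_2,\tau_3\in F(v)$ such that $y_{i,j}=\tau_j\Gamma(\xi_i,\xi_j)$ defines a linear bijection from $\mathcal S$ to the arrays over $K$.*

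*Proof.* Suppose that a Laurent polynomial satisfies $g(x)=(x-v)^{2r}g(\sigma(x))$. Since $\sigma(0)=v-1/v$ is finite and non-zero, the right side has no pole at $0$. Thus $g$ is a polynomial. The equation says that its coefficients in powers of $x-v$ form a palindrome of length $2r+1$. Equivalently, $g/(x-v)^r$ is a polynomial of degree at most $r$ in $J(x)=(x-v)+(x-v)^{-1}$.

Applying this to each variable, we see that $\mathcal S$ consists of the polynomials
$$(x-v)^{n-1}(z-v)\,\Lambda(J(x),J(z)),$$
where $\Lambda$ has degree less than $n$ in its first argument and is affine in its second.

The elements $J_i=J(\xi_i)$ are distinct. Hence the $n$ affine functions $\Lambda(J_i,\cdot)$ can be chosen freely, and they determine $\Lambda$. The values of an affine function at $J_1,J_2,J_3$ are subject to exactly one relation, whose coefficients are $J_2-J_3$, $J_3-J_1$ and $J_1-J_2$. Let $\tau_j$ be the $j$-th of these coefficients divided by $\xi_j-v$. □

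No degree bound was assumed in this lemma. The equations (1) alone ensure that a non-zero $\Gamma$ stores a non-zero array.

**3.2. The tests.** Let $G$ be a Laurent polynomial over $F$ in the variables $u,v,w$, $X_1=(x_1,z_1)$ and $X_2=(x_2,z_2)$. Let $\mathbb L=F(u,v,\gamma_1,\dots,\gamma_5)$, where the $\gamma_i$ are new indeterminates. We call the seven generators of $\mathbb L$ the *parameters*.

A *test* substitutes non-zero elements of $\mathbb L$ for some of the variables. It always replaces $u$ and $v$ by the parameters of the same names. It returns the number of terms of the result, as a Laurent polynomial over $\mathbb L$ in the remaining variables. We use the following tests, of which the first also involves a multiplier.

- $WIDTH$ sets $X_1=(\gamma_1,\gamma_2)$ and $X_2=(\gamma_3,\gamma_4)$, and multiplies by $1+\gamma_5w$ before counting.
- $COUNT_1$ sets $w=1/u$ and $X_1=(\gamma_1,\gamma_2)$.
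- $COUNT_2$ sets $w=u$ and $X_2=(\gamma_1,\gamma_2)$.
- $LINK(a,a',\mu)$ sets $X_1=a$, $X_2=a'$ and $w=(1-\mu u)/(u-\mu)$. It returns $0$ or $1$. The element $\mu$ never involves $u$, so the value of $w$ is defined and non-zero.

Multiplying $G$ by a monomial does not change the result of a test.

If $S$ is the set of exponents of $w$ in $G\neq0$, then $WIDTH$ returns $|S\cup(S+1)|$. This is $2$ if $S$ is a single integer, $3$ if it consists of two consecutive integers, and at least $4$ otherwise.

If $G$ is affine in $w$, we can write
$$G=(w-u)\,G_1(X_1,X_2)+(1-uw)\,G_2(X_1,X_2),\tag{2}$$
with $G_1,G_2$ over $K$. Then $COUNT_1$ is the number of exponents of $X_2$ in $G_1$, and $COUNT_2$ is the number of exponents of $X_1$ in $G_2$. The substitution of $LINK(a,a',\mu)$ yields
$$\frac{1-u^2}{u-\mu}\,\bigl(G_1(a,a')-\mu\,G_2(a,a')\bigr).\tag{3}$$

We need three kinds of links. With $a=(\gamma_1,\gamma_2)$, the *symmetry links* are
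$$LINK(a,a,1),\quad LINK\bigl(a,(\sigma(\gamma_1),\gamma_2),(\gamma_1-v)^{2n-2}\bigr),\quad LINK\bigl(a,(\gamma_1,\sigma(\gamma_2)),(\gamma_2-v)^2\bigr).$$
For $e=(i,j)$ write $a_e=(\xi_i,\xi_j)$ and $\tau_e=\tau_j$. Each wire $y_e=\mu y_{e'}$ gives a *wire link* $LINK(a_e,a_{e'},\mu\tau_{e'}/\tau_e)$. Each output index $e$ gives an *output link* $LINK(a_e,a_e,0)$. Define
$$val(G)=3\,WIDTH+COUNT_1+COUNT_2+12\sum_{\text{symmetry, wire}}LINK+\frac1{k'}\sum_{\text{output}}LINK.$$

**3.3. The minimum value.**

LEMMA 3.3. *If the input is positive, then some non-zero $G$ of degree $poly(s)$ has $val(G)\le 12-\lambda$.*

*Proof.* Take a non-zero codeword of weight at most $k$, its array, and the corresponding $\Gamma\in\mathcal S$. By Lagrange interpolation, the coefficients of $\Gamma$ lie in $F(v)$ and have degree $poly(n)$. Clear their denominators, and let
$$G=(w-u)\Gamma(X_1)+(1-uw)\Gamma(X_2).$$
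Then $WIDTH\le3$ and $COUNT_1=COUNT_2=1$. By (1) and (3), the symmetry and wire links return $0$, and at most $k$ output links return $1$. The value is at most $11+k/k'$. □

For the converse we use the three graphs
$$X_2=X_1,\qquad X_2=(\sigma(x_1),z_1),\qquad X_2=(x_1,\sigma(z_1)).\tag{4}$$

CLAIM 3.4. *A non-zero Laurent polynomial in $X_1,X_2$ over $K$ that vanishes on the graphs (4) has at least three exponents of $X_2$, and at least three exponents of $X_1$.*

*Proof.* With one exponent of $X_2$ it cannot vanish on the first graph. With two, it is a monomial times $A(X_1)+B(X_1)x_2^iz_2^j$, where $A,B\ne0$ and $(i,j)\neq(0,0)$. The three graphs give
$$-A/B=x_1^iz_1^j=\sigma(x_1)^iz_1^j=x_1^i\sigma(z_1)^j.$$
Since $\sigma(x)/x$ is not constant, $i=j=0$, a contradiction. Each graph is unchanged when $X_1$ and $X_2$ are exchanged, which gives the second assertion. □

LEMMA 3.5. *If the input is negative, then $val(G)\ge12$ for every non-zero Laurent polynomial $G$.*

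*Proof.* Suppose that $val(G)<12$. Then the symmetry and wire links return $0$, and $WIDTH\le3$.

If $WIDTH=2$, we may assume that $G$ does not involve $w$. The symmetry links then say that $G$ vanishes on the graphs (4). By Claim 3.4 both counts are at least $3$, so $val(G)\ge12$.

Hence $WIDTH=3$ and $COUNT_1+COUNT_2\le2$. After dividing by a power of $w$, we can write $G$ as in (2). If one of $G_1,G_2$ were zero, then by (3) the other would vanish on the graphs (4), and its count would be at least $3$. So both are non-zero, and both counts equal $1$.

Thus $G_1$ involves $X_2$ only through one monomial, and $G_2$ involves $X_1$ only through one monomial. Dividing $G$ by the product of these monomials, we get $G_1=\Gamma_1(X_1)$ and $G_2=\Gamma_2(X_2)$. The first symmetry link gives $\Gamma_1=\Gamma_2$, and the other two place this polynomial in $\mathcal S$.

By Lemma 3.2 it stores a non-zero array, and this array satisfies the wires. By Claim 3.1 at least $dist(C)\ge k'$ outputs are non-zero. Therefore $val(G)\ge 9+2+1$, a contradiction. □

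**4. Simulating the tests.** Our next goal is to express the value of $G$ through the numbers of terms of products $Gh$, for known polynomials $h$.

**4.1. Evaluating by multiplication.** Let $H$ be a Laurent polynomial in seven variables over any field. Let $\zeta$ assign a non-zero field element $\zeta_y$ to each variable $y$ in a set $I$, and let $H_\zeta$ be the result of this substitution. Put
$$A_\zeta=\prod_{y\in I}\ \sum_{j=0}^{N-1}(y/\zeta_y)^j.$$

LEMMA 4.1. *For every $H$ we have $wt(HA_\zeta)\ge N^{|I|}\,wt(H_\zeta)$. If $H$ has degree at most $D$, where $1\le D<N$, then*
$$wt(HA_\zeta)\le N^{|I|}\bigl(wt(H_\zeta)+O(D^8/N)\bigr).$$

*Proof.* Reduce the exponents of each $y\in I$ into $[0,N-1]$ by the rule $y^N=\zeta_y^N$. This does not increase the number of terms.Ic Under this rule $yA_\zeta=\zeta_yA_\zeta$, so $HA_\zeta$ reduces to $H_\zeta A_\zeta$. That polynomial has exactly $N^{|I|}wt(H_\zeta)$ terms.

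For the upper bound, expand $HA_\zeta$ in the variables of $I$. For $\nu\in[D,N-1]^I$, the coefficient of the monomial with exponent $\nu$ is $\zeta^{-\nu}H_\zeta$. There are at most $(N+D)^{|I|}-(N-D)^{|I|}=O(DN^{|I|-1})$ other exponents, and each of their coefficients has at most $(D+1)^7$ terms. □

**4.2. A list of multipliers.** Given a list $h_1,\dots,h_M$ of polynomials, in which repetitions are allowed, let $cost(G)=\sum_i wt(Gh_i)$. We say that the list *separates at $(\alpha,\beta)$ with degree $D$* if it contains the constant $1$ and the following two conditions hold.

1. If the input is positive, some non-zero $G$ of degree at most $D$ has $cost(G)\le\alpha$.
2. If the input is negative, every non-zero Laurent polynomial $G$ has $cost(G)\ge\beta$.

From now on $\epsilon=1/(100k')$, so that $\epsilon\le\lambda/100$.

LEMMA 4.2. *In deterministic polynomial time one can compute a list of polynomials over $F$ in seven variables, and integers $\alpha,\beta,D$, such that the list separates at $(\alpha,\beta)$ with degree $D$, and $\beta/\alpha\ge1+\lambda/14$. These integers and the degrees in the list are $poly(s)$. For $F=\mathbb Q$ the coefficients are integers.*

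*Proof.* Let $D=poly(s)$ bound the degree in Lemma 3.3, and also the total degrees of the numerators and denominators of all elements substituted by the tests. Let $c_T$ be the weight of the test $T$ in $val$, and let $I_T$ be the set of variables that it substitutes. We choose the following, in this order:

- $N=poly(s)$, so large that the error term of Lemma 4.1 for degree $D+1$, multiplied by $\sum_Tc_T$, is at most $\epsilon/2$;
- $\eta=\epsilon/(2(D+1)^7)$ and $B=12N/\eta$;
- a set $\Theta$ of $22BD/\epsilon$ elements of a field $E$.

If $F=\mathbb Q$, then $E=\mathbb Q$ and $\Theta$ consists of the first positive integers. Otherwise $E$ is an extension of $F$ of polynomial size.

A point $\theta\in\Theta^7$ assigns values to the parameters. Call it *admissible* for $T$ if no numerator or denominator in the substitution of $T$ vanishes at $\theta$. In that case the substitution specializes to an assignment $\zeta$ over $E$. Let $h_{T,\theta}$ be $A_\zeta$, multiplied by the specialization of $1+\gamma_5w$ when $T$ is $WIDTH$. For other $\theta$ let $h_{T,\theta}=0$. Define
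$$c(G)=\eta\, wt(G)+\sum_T\frac{c_T}{N^{|I_T|}\,|\Theta|^7}\sum_{\theta\in\Theta^7}wt(G\,h_{T,\theta}).$$

Suppose that the input is positive, and take $G$ from Lemma 3.3. Specializing the parameters creates no new terms. Hence Lemma 4.1 gives $c(G)\le val(G)+\epsilon\le12-\lambda+\epsilon$.

Suppose that the input is negative. We show that $c(G)\ge12(1-\epsilon)$ for every $G\ne0$. We may assume that $c(G)<12$, and so $wt(G)<12/\eta$. Join two exponent vectors of $G$ if they differ by at most $N$ in each coordinate. Every $h_{T,\theta}$ has degree at most $N$, so different components of this graph contribute to disjoint sets of monomials in each product. Keeping a single component therefore does not increase $c(G)$. After a shift, this component has degree at most $B$.

Now consider one of the non-zero coefficients that a test $T$ counts. Clear its denominator, and multiply it by all the numerators and denominators in the substitution. The result is a non-zero polynomial in the parameters, of total degree at most $7BD+14D+1\le22BD$. So, for at least a $1-\epsilon$ fraction of the points $\theta$, the point is admissible and the coefficient remains non-zero. Lemmas 4.1 and 3.5 give
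$$c(G)\ge(1-\epsilon)\,val(G)\ge12(1-\epsilon).$$

It remains to turn $c$ into the cost of a list over $F$. If $F=\mathbb Q$, clear the denominators of each $h_{T,\theta}$. If $F$ is finite, replace each $h=h_{T,\theta}$ by the polynomials $\mathrm{Tr}(bh)$, $b\in E$, where the trace to $F$ acts on coefficients. For $G$ over $F$ we have $G\,\mathrm{Tr}(bh)=\mathrm{Tr}(bGh)$, and hence
$$\sum_{b\in E}wt\bigl(G\,\mathrm{Tr}(bh)\bigr)=\bigl(|E|-|E|/|F|\bigr)\,wt(Gh).$$
We divide the weight of each new polynomial by this constant.

All the weights have a common denominator $R=poly(s)$, which we take to be a multiple of $1/\epsilon$. Repeating each polynomial according to its weight gives a list with $cost(G)=R\,c(G)$. The term $\eta\,wt(G)$ puts the constant $1$ in the list. Set $\alpha=R(12-\lambda+\epsilon)$ and $\beta=12R(1-\epsilon)$. Then
$$\frac\beta\alpha\ge\frac{12-0.12\lambda}{12-0.99\lambda}\ge1+\frac\lambda{14}.\qquad\square$$

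**5. Univariate rational functions.** Three steps remain. We enlarge the gap, pack the list into two polynomials, and pass to one variable.

**5.1. Amplifying the gap.** The first step is the usual tensor product of codes (see [DMS03]).

LEMMA 5.1. *Let the lists $(h_i)$ and $(h'_j)$, in disjoint sets of variables $Y$ and $Y'$, separate at $(\alpha,\beta)$ and $(\alpha',\beta')$ with degree $D$. Then the list $(h_ih'_j)$ separates at $(\alpha\alpha',\beta\beta')$ with degree $D$.*

*Proof.* For a positive input, multiply the two witnesses. For a negative input, let $G\neq0$. Some coefficient of $G$ with respect to $Y'$ is a non-zero Laurent polynomial in $Y$. Hence there are at least $\beta$ pairs $(i,\nu)$ for which the coefficient of $Y^\nu$ in $Gh_i$ is a non-zero Laurent polynomial in $Y'$. Each such coefficient has cost at least $\beta'$ under the second list. □

**5.2. Packing the list.** Let a list of length $M$ in the variables $Y$ separate at $(\alpha,\beta)$ with degree $D$. Put $W=\beta/\epsilon$ and $\rho=W/\epsilon$. Write the list $\rho$ times, as $h_1,\dots,h_{\rho M}$. With four new variables, let
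$$\hat P=\sum_{i=1}^{\rho M}a_1^{\,i}a_2^{\,i^2}h_i(Y),\qquad \hat Q=\sum_{i=1}^{W}b_1^{\,i}b_2^{\,i^2},$$
and put $t=(\rho+W)\alpha$ and $t'=(\rho-W)\beta$.

LEMMA 5.2. *If the input is positive, some non-zero $G$ of degree at most $D$ has $wt(G)\le t$ and $wt(G\hat P)+wt(G\hat Q)\le t$. If the input is negative, every non-zero pair of Laurent polynomials with $A\hat Q=B\hat P$ has $wt(A)+wt(B)\ge t'$.*

*Proof.* The witness for the list has $wt(G)\le\alpha$, because the list contains $1$. It satisfies $wt(G\hat P)\le\rho\alpha$ and $wt(G\hat Q)\le W\alpha$. This proves the first assertion.

For the second, note that $\hat P$ and $\hat Q$ have no variable in common and so are coprime. Hence $A=G\hat P$ and $B=G\hat Q$ for a Laurent polynomial $G\ne0$. Suppose that $wt(A)+wt(B)<t'$.

The points $(i,i^2)$ are in convex position, so every non-zero multiple of $\hat Q$ has at least $W$ terms. It follows that fewer than $t'/W\le W$ monomials in $Y,a_1,a_2$ occur in $G$. Let $G'$ be a non-zero coefficient of $G$ with respect to $b_1,b_2$. Then $wt(G')<W$ and $wt(G'\hat P)\le wt(A)$.

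Fix an exponent $\nu$ of $(a_1,a_2)$ in $G'$, with coefficient $g(Y)\ne0$. The coefficient of $G'\hat P$ at $\nu+(i,i^2)$ is $gh_i$, unless $\nu+(i,i^2)=\nu'+(j,j^2)$ for another exponent $\nu'$ of $G'$. A non-zero difference $(i-j,i^2-j^2)$ determines $i$, so each $\nu'$ accounts for at most one exceptional $i$. At least $\rho-W$ copies of the list therefore contain no exceptional index. Each of them contributes at least $\beta$ terms, so $wt(A)\ge t'$, a contradiction. □

**5.3. Passing to one variable.** For a polynomial $H$ in $r$ variables, let $H^\flat(x)=H(x,x^\kappa,\dots,x^{\kappa^{r-1}})$ be its Kronecker substitution with base $\kappa$.

LEMMA 5.3. *Let $H_0,\dots,H_j$ have degree at most $D\geq1$, and let $\kappa>(2T+1)D$. Suppose that $\sum_iA_iH_i^\flat=0$, where the univariate $A_i$ are not all zero and have at most $T$ terms in total. Then $\sum_i\tilde A_iH_i=0$ for Laurent polynomials $\tilde A_i$ that are not all zero and have at most $T$ terms in total.*

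*Proof.* Let $\psi:\mathbb Z^r\to\mathbb Z$ be the map induced on exponents. Join two terms of the $A_i$ if their exponents differ by an element of $\psi([-D,D]^r)$. Different components contribute to disjoint sets of monomials in the sum, so a single component satisfies the relation.

After a common shift, every exponent in this component is $\psi(\nu)$ for some $\nu\in[-TD,TD]^r$. Replacing it by $\nu$ defines the $\tilde A_i$. The exponents of $\sum_i\tilde A_iH_i$ lie in $[-TD,(T+1)D]^r$, where $\psi$ is injective. The substitution sends this sum to zero, so the sum is zero. □

**5.4. Assembling the reduction.**

THEOREM 5.4. *Given $C,k,k'$ and $\ell\ge1$, one can compute in deterministic time $s^{O(\ell^2)}$ non-zero $P,Q\in F[x]$ and integers $d,t,t'$, with $d\le s^{O(\ell^2)}$ and*
$$(1+\lambda/20)^\ell\,t\le t'\le s^{O(\ell)},$$
*such that $\deg P,\deg Q\le d$ and the following hold.*

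1. *If $dist(C)\le k$, there is a non-zero $g\in F[x]$ with $\deg(gP),\deg(gQ)\le d$, with $wt(g)\le t$, and with $wt(gP)+wt(gQ)\le t$.*
2. *If $dist(C)\ge k'$, then $sp(P/Q)\ge t'$.*

*For $F=\mathbb Q$, the coefficients of $P$, $Q$ and $g$ can be taken to be integers of $s^{O(\ell^2)}$ bits.*

*Proof.* Combine $\ell$ copies of the list of Lemma 4.2 by Lemma 5.1, and apply Lemma 5.2. The resulting $\hat P,\hat Q$ have $7\ell+4$ variables, and their size and degree are $s^{O(\ell)}$. Moreover,
$$\frac{t'}{t}\ge\frac{1-\epsilon}{1+\epsilon}\Bigl(1+\frac\lambda{14}\Bigr)^\ell\ge\Bigl(1-\frac\lambda{50}\Bigr)\Bigl(1+\frac\lambda{14}\Bigr)^\ell\ge\Bigl(1+\frac\lambda{20}\Bigr)^\ell.$$

Let $D$ bound the degrees of $\hat P$, $\hat Q$ and the witness $G$. Take $\kappa=(2t'+1)D+1$ and $d=2\kappa^{7\ell+4}$, and let $P=\hat P^\flat$, $Q=\hat Q^\flat$ and $g=G^\flat$. The substitution keeps these three polynomials non-zero and never increases the number of terms, which gives (1). Lemmas 5.3 and 5.2 give (2).

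Finally, requiring $g$, $gP$ and $gQ$ to vanish outside their present supports is a homogeneous linear system in at most $d+1$ unknowns. Over $\mathbb Q$, Cramer's rule gives a non-zero integer solution of the stated size. □

THEOREM 5.5. *Fix $c\ge1$. Given coprime $P,Q\in F[x]$ and an integer $t$, it is NP-hard to distinguish $sp(P/Q)\le t$ from $sp(P/Q)>ct$. The reduction is deterministic if $F$ is finite or $c=1$, and randomized otherwise.*

*Proof.* Apply Theorem 5.4 to the instances of Theorem 2.1, with $k'=2k$ and a constant $\ell$ such that $(41/40)^\ell>c$. Then cancel the greatest common divisor of $P$ and $Q$. For $F=\mathbb Q$ and $c=1$, use $k'=k+1$ and $\ell=1$ instead. □

THEOREM 5.6. *Consider randomized algorithms that receive $t,d,L$ and a black box for a univariate function $f$, where $f$ is a quotient of integer polynomials with at most $t$ terms in total, degree at most $d$, and coefficients bounded by $L$. Suppose that such an algorithm runs in time $poly(t,d,\log L)$ and, with probability at least $2/3$, writes $f$ as a quotient with at most $ct$ terms.*

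1. *If $c$ is a constant, then* NP ⊆ BPP.
2. *If $c=2^{(\log t)^{1-\eta}}$ for a constant $0<\eta<1$, then* NP *has randomized algorithms that run in quasi-polynomial time.*

*Proof.* Apply Theorem 5.4 over $\mathbb Q$, with $k'=2k$ and with $\ell$ such that $t'>ct$. The theorem supplies $d$ and a bound $L$ that are valid for positive inputs. Run the algorithm, up to its time bound, on a simulated black box for $P/Q$. Accept if it outputs non-zero $A,B$ with at most $ct$ terms in total and $AQ=BP$. The identity is checked by multiplying term by term.

A positive input is accepted with probability at least $2/3$, and a negative input is never accepted. For (1) a constant $\ell$ suffices. For (2) take $\ell=\lceil(\log s)^{2/\eta}\rceil$. Then $\log t=O(\ell\log s)$, so $\log c=o(\ell)$, and the running time $s^{O(\ell^2)}$ is quasi-polynomial. □

**6. Sparse multiples.** We first treat multiples of bounded degree, over any of our fields. Then we remove the bound over $\mathbb Q$.

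**6.1. Multiples of bounded degree.**

THEOREM 6.1. *Given $f\in F[x]$, an integer $t$, and a degree bound in unary, it is NP-complete to decide whether $f$ has a non-zero multiple with at most $t$ terms within the degree bound. For every constant $c$, it is NP-hard to distinguish this case from the case in which all such multiples have more than $ct$ terms. The second reduction is deterministic for finite $F$ and randomized for $\mathbb Q$.*

*Proof.* For membership in NP, guess the exponents and solve a linear system. For hardness, take $P,Q,d$ from Theorem 5.4, with parameters as in the proof of Theorem 5.5. Let $f=P+x^{2d+1}Q$, and let the degree bound be $\deg f+d$. The permitted multiples are the $gf$ with $\deg g\le d$. For these, $wt(gf)=wt(gP)+wt(gQ)$. □

**6.2. Unrestricted multiples in several variables.** From now on $F=\mathbb Q$. Take $P,Q,t,t'$ from Theorem 5.4, and write $P,Q$ in the variable $y$. Put $M=2t'^2$ and $T=Mt'/2$. Let $\nu_i=(i,i^2,\dots,i^6)$, let $a=(a_1,\dots,a_6)$, and define
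$$\varphi(y,a)=\sum_{i=1}^{2M}a^{\nu_i}P(y)+\sum_{i=2M+1}^{3M}a^{\nu_i}Q(y).$$
We use the classical fact that any three points of the moment curve span a face.

LEMMA 6.2. *If the input is negative, then for every constant $b$, every non-zero Laurent multiple of $\Psi=z-b-\varphi$ has at least $T$ terms.*

*Proof.* Suppose that a multiple $H$ has fewer than $T$ terms. Regard $H$ and $\Psi$ as Laurent polynomials in $(a,z)$ over $\mathbb Q(y)$.

Consider the $M^3$ triples $(i,j,l)$ with $1\le i\le M<j\le2M<l\le3M$. The polynomial $(X-i)^2(X-j)^2(X-l)^2$ defines an affine functional on $\mathbb R^6$ that vanishes at $\nu_i,\nu_j,\nu_l$ and is positive at $0$ and at every other $\nu_r$. Hence these three points span a face of the Newton polytope of $\Psi$.

Choose a generic linear functional among those that expose this face. It exposes a two-dimensional face of the polytope of $H$, parallel to the triangle. The part $H_{ijl}$ of $H$ on that face is a multiple of
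$$a^{\nu_i}P+a^{\nu_j}P+a^{\nu_l}Q.\tag{5}$$
Any six of the points $\nu_r$ are affinely independent. So different triples give different directions, and hence different faces.

Call a triple *bad* if $H_{ijl}$ has more than three monomials in $(a,z)$. In that case two of its exponents have their midpoint in the relative interior of the face. (Take a diagonal if the face is not a triangle. Otherwise take a fourth exponent and a suitable vertex.) Such a pair determines the face. Hence there are at most $T^2\le M^3/2$ bad triples.

The triples split, by cyclic shifts, into $M^2$ families of $M$ disjoint triples. Some family contains at least $M/2$ triples that are not bad.

Consider a triple that is not bad. Its face is a triangle that has the polytope of (5) as a summand, so it is a translate of a positive dilate of that polytope. The part of $H_{ijl}$ in each coset of the lattice generated by $\nu_j-\nu_i$ and $\nu_l-\nu_i$ is itself a multiple of (5), and so has either no monomials or at least three. Hence all three exponents lie in one coset, and the dilation factor $r$ is an integer.

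Put $X=a^{\nu_j-\nu_i}$ and $Y=a^{\nu_l-\nu_i}Q/P$. Then $1+X+Y$ divides a polynomial $c_0+c_1X^r+c_2Y^r$ with non-zero coefficients. If $r\ge2$, substituting $Y=-1-X$ leaves the term $\pm rc_2X$, which is not zero. So $r=1$, and the three coefficients of $H_{ijl}$ are $gP$, $gP$ and $gQ$ for some non-zero $g\in\mathbb Q(y)$. These are Laurent polynomials in $y$, and together they have at least $sp(P/Q)\ge t'$ terms.

Disjoint triples yield disjoint sets of vertices, because a vertex of a Minkowski sum has a unique decomposition. Therefore $wt(H)\ge(M/2)t'=T$, a contradiction. □

**6.3. Unrestricted multiples in one variable.** Lemma 5.3 does not suffice here, because the cofactor of a sparse multiple may be dense and of enormous degree. We handle this with an Eisenstein polynomial. The Wronskian estimates below are adapted from [BM86] and [CGK+13].

Let $\Phi\in\mathbb Z[x]$ be squarefree, of degree $\delta\ge1$, with $\Phi(0)\ne0$. Let $\|\Phi\|$ be the sum of the absolute values of its coefficients, and let $\Delta=T(T^2\delta+1)$. Choose a prime $p$ larger than $3\Delta$, than $T!\,\|\Phi\|^{2T^3}$, and than the absolute value of the discriminant of $\Phi$.

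LEMMA 6.3. *If $x^\Delta-p\Phi(x)$ has a non-zero multiple with $n<T$ terms, then there is a non-trivial relation $\sum_{i=0}^{2T^2}A_i\Phi^i=0$, where the $A_i\in\mathbb Q[x]$ have at most $n$ terms in total.*

*Proof.* Write the exponents of the multiple as $s_j+\Delta m_j$, with $0\le s_j<\Delta$. The residues leave a cyclic gap of length at least $\Delta/T$. After multiplying by a power of $x$, we may thus assume that every $s_j\le\Delta-\Delta/T$.

*Step 1: reduction modulo $p$.* Let $\pi$ be a root of the Eisenstein polynomial $x^\Delta-p\Phi$ over $\mathbb Q_p$. It has valuation $1/\Delta$, and
$$\mathbb Z_p[\pi]/(p)=\mathcal R,\qquad\text{where }\mathcal R=\mathbb F_p[x]/(x^\Delta).$$
Let $\Lambda=\log(\Phi(\pi)/\Phi(0))$. Since $p>2\Delta$, the series for $\Lambda$ and for $\exp(m\Lambda)$, $m\in\mathbb Z$, converge. All their terms are integral, and the terms of index at least $\Delta$ vanish modulo $p$.

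Since $\pi^\Delta=p\Phi(\pi)$, the $n$ elements $\pi^{s_j}\exp(m_j\Lambda)$ are linearly dependent over $\mathbb Q_p$. Group them by the pair $(s_j,\ m_j\bmod p)$. Within a group, replace them by the successive divided differences of the function $m\mapsto\pi^s\exp(m\Lambda)$. This is an invertible linear change.

The $i$-th divided difference of $m^r$ is the complete symmetric polynomial of degree $r-i$ in the nodes. At nodes congruent to $m$, it is congruent to $\binom ri m^{r-i}$. Hence the new elements are integral and congruent to $\pi^s\exp(m\Lambda)\Lambda^i/i!$.

Scale the dependence so that its coefficients are integral and not all divisible by $p$. After renumbering, we obtain a non-trivial relation
$$\sum_{j=1}^n c_j\,x^{s_j}\Phi^{m_j}\Lambda^{i_j}=0\quad\text{in }\mathcal R,\qquad c_j\in\mathbb F_p.\tag{6}$$
The triples $(s_j,\ m_j\bmod p,\ i_j)$ are distinct, and whenever $(s,m,i)$ occurs with $i>0$, so does $(s,m,i-1)$. We use one representative $m_j$ for each group. The derivation $\theta=x\,d/dx$ acts on $\mathcal R$, and $\theta\Lambda=\theta\Phi/\Phi$ there.

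*Step 2: a Wronskian vanishes.* Define integer polynomials $B_r(s,m,x)$ by
$$\Phi^r\theta^r(x^s\Phi^m)=x^s\Phi^mB_r.$$
By induction, $B_r$ has degree at most $r\delta$ in $x$. Differentiating in $m$ gives an identity that holds wherever $\theta\Lambda=\theta\Phi/\Phi$:
$$\Phi^r\theta^r(x^s\Phi^m\Lambda^i)=x^s\Phi^m\sum_{e=0}^i\binom ie\Lambda^{i-e}\,\partial_m^eB_r.\tag{7}$$

Form the $n\times n$ matrix of the sums in (7), with rows $r=0,\dots,n-1$ and one column for each triple. Column operations remove $\Lambda$, so its determinant is
$$W=\det\bigl(\partial_m^{i_j}B_r(s_j,m_j,x)\bigr)\in\mathbb F_p[x],\qquad\deg W\le T^2\delta.$$
By (6), the matrix annihilates the vector $(c_jx^{s_j}\Phi^{m_j})_j$ over $\mathcal R$. Multiplying by the adjugate shows that $x^{\Delta-s_j}$ divides $W$ whenever $c_j\ne0$. Since $\Delta-s_j>T^2\delta$, we have $W=0$.

*Step 3: removing the logarithm.* Now let $\Lambda$ be an indeterminate, and extend $\theta$ to $\mathbb F_p(x,\Lambda)$ by $\theta\Lambda=\theta\Phi/\Phi$. Let $\mathcal C$ be the field of constants. In any differential field, a Wronskian vanishes exactly when the elements are dependent over the constants. By (7) and $W=0$, the functions $x^{s_j}\Phi^{m_j}\Lambda^{i_j}$ are dependent over $\mathcal C$.

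Put $\partial=\theta/x$. Since $x^p\in\mathcal C$, the operator $\partial^p$ annihilates $\mathcal C(x)$. On the other hand, $\Phi$ has $\delta$ simple non-zero roots $\alpha$ modulo $p$, and
$$\partial^p\Lambda=-\sum_\alpha(x-\alpha)^{-p}\neq0.$$
Thus $\Lambda\notin\mathcal C(x)$, while $\Lambda^p\in\mathcal C$. So $1,\Lambda,\dots,\Lambda^{p-1}$ are independent over $\mathcal C(x)$, and the dependence splits according to the power of $\Lambda$.

We obtain at most $n$ functions $f_j=x^{s_j}\Phi^{m_j}$, with distinct pairs $(s_j,\ m_j\bmod p)$, whose Wronskian vanishes. They are therefore dependent over $\mathbb F_p(x^p)$.

*Step 4: bounding the exponents.* Take a minimal dependence $f_0=\sum_{j=1}^hb_jf_j$, with non-zero $b_j\in\mathbb F_p(x^p)$. The Wronskian of $f_1,\dots,f_h$ is not zero. Apply $\Phi^r\theta^r$ for $0\le r<h$, and use Cramer's rule. This writes each $b_jf_j/f_0$ as a quotient of two determinants in the $B_r$, each of degree at most $T^2\delta/2$.

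Hence, for each $j$, the order of $b_jf_j/f_0$ at some root of $\Phi$ lies in $[-T^2,T^2]$. This order is congruent to $m_j-m_0$ modulo $p$. Multiply all the $f_j$ by a common power of $\Phi$, and each by a power of the constant $\Phi^p$. We may then assume that $0\le m_j\le2T^2$, and the pairs $(s_j,m_j)$ remain distinct.

The $f_j$ are now polynomials of degree less than $3\Delta<p$. As $1,x,\dots,x^{p-1}$ are independent over $\mathbb F_p(x^p)$, the coefficient vectors of the $f_j$ are dependent over $\mathbb F_p$. Each maximal minor of the integer coefficient matrix is thus divisible by $p$. It is also at most $T!\,\|\Phi\|^{2T^3}<p$ in absolute value, so it is zero. Hence the $x^{s_j}\Phi^{m_j}$ are dependent over $\mathbb Q$. □

THEOREM 6.4. *For every constant $c$, it is NP-hard under randomized reductions to approximate within a factor $c$ the least number of terms in a non-zero multiple of a polynomial in $\mathbb Q[x]$. No bound is placed on the degree or the coefficients of the multiple, and the polynomial may be assumed monic and irreducible.*

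*Proof.* Use Theorem 5.4 with $k'=2k$ and a constant $\ell$ such that $t'>8ct$. Let $D$ be the degree of $\varphi$. Apply the Kronecker substitution to $(y,a)$ with base $\kappa=(2T+1)\cdot2T^2D+1$.

The polynomial $\varphi^\flat$ is not constant and vanishes at $0$. Choose a positive integer $b$ such that $\Phi=b+\varphi^\flat$ is squarefree; fewer than $\deg\varphi^\flat$ values fail. A prime $p$ as in Lemma 6.3 has polynomially many bits and can be found by sampling. Output
$$f=x^\Delta-p\,\Phi(x),$$
which is monic and, by Eisenstein's criterion, irreducible.

For a positive input, the polynomial $g$ of Theorem 5.4 gives $wt(gf)\le2t+2Mt\le4Mt$.

For a negative input, suppose that $f$ has a non-zero multiple with fewer than $T$ terms. Lemma 6.3 gives a relation among the powers of $\Phi$. Lemma 5.3, applied to $H_i=(b+\varphi)^i$ for $i\le2T^2$, lifts it to a non-trivial relation $\sum_i\tilde A_i(b+\varphi)^i=0$ with fewer than $T$ terms. Then $\sum_i\tilde A_iz^i$ is a non-zero multiple of $z-b-\varphi$, which contradicts Lemma 6.2.

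The gap between the two cases is at least $T/(4Mt)=t'/(8t)>c$. □

The multiple found in the positive case has polynomial degree and coefficients of polynomial length. The hardness therefore persists when either quantity is bounded as part of the input.
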